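# On the homogeneity criterion for estimating the conditional tail copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of the conditional tail copula depends on a bandwidth and a sample fraction. Gardes and Girard choose both by minimizing a sum of $m$ squared departures from homogeneity. We study the resulting estimator of the conditional tail-dependence coefficient for a class of smooth bivariate models with a power second-order term. The kernel is bi-quadratic and the search grid is geometric, with a slowly vanishing mesh. The normalized error, net of the smoothing bias, turns out to depend on $m$ in a non-monotone way. For proportional marginal tails, it is bounded in probability if and only if $m\neq3$, and its Pareto index is $m$ for $m\le2$ and $m-3$ for $m\ge4$. For $m\ne3$, the selected bandwidth is then of the order of the largest candidate. We propose an extended criterion which obeys the same law and, for $m\neq3$, attains the bias–variance balancing rate without logarithmic loss.

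**AMS Subject Classifications:** 62G32, 62G20, 62G05, 60G60.

**Keywords:** Tail copula, Covariate, Threshold selection, Hitting probabilities.

## 1 Introduction

In finance, insurance or environmental studies, the risk that two variables are extreme together often changes with a covariate. Let $(X,Y)\in\mathbb R^p\times\mathbb R^2$. Denote by $\bar F_1(\cdot|x)$, $\bar F_2(\cdot|x)$ and $S(\cdot|x)$ the marginal survival functions and the survival copula of $Y$ given $X=x$. The conditional tail copula is
$$\Lambda(y|x)=\lim_{\alpha\to0^+}\alpha^{-1}S(\alpha y|x),\qquad y\in(0,\infty)^2.\tag{1}$$
It is homogeneous of degree one. Its value $\lambda(x)$ at $\mathbf 1=(1,1)$ is the conditional tail-dependence coefficient.

Gardes and Girard [13] introduced a kernel estimator of (1) and proved its asymptotic normality. Functional limit theorems and bias corrections for related estimators followed in [9, 10]. These results concern a deterministic bandwidth $h$ and a deterministic sample fraction $\alpha$. The numerical work of [13], however, uses the pair $(h,\alpha)$ which makes the estimate most nearly homogeneous. We ask what this rule selects and how accurate the resulting estimator is.

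Looking for a stable region is common practice in extreme-value statistics. Examples are the plateau algorithm [11] and the minimum standard deviation rule in [6]; see [3] for a review of threshold selection. Without a covariate, rules with guarantees exist for the tail index [8, 14], and a plug-in rule for the tail-dependence coefficient is given in [12]. We know of no analysis of the rule of [13].

Two works are close in spirit. Drees, Janßen, Resnick and Wang [7] show that a minimum distance threshold gives the Hill estimator a non-normal limit and an inflated variance. Bauer and Reiß [2] study the quasi-optimality rule for inverse problems, which minimizes the distance between successive estimators. They work on a coarse one-dimensional grid, with independent increments and a Gaussian prior. Their oracle inequalities cover moments whose order grows with the number of degrees of freedom of the criterion.

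One might thus expect that adding contrasts always helps. On a fine two-dimensional grid this is false. Under the assumptions of Theorem 1 or Theorem 3, the Pareto index of the normalized error is
$$1,\ 2,\ 0,\ 1,\ 2,\ 3,\dots\qquad\text{for}\qquad m=1,\ 2,\ 3,\ 4,\ 5,\ 6,\dots$$
contrasts, where index $0$ means divergence in probability.

The proof reduces the problem to the near-zeros of a Gaussian field which is differentiable in $\log h$ and locally Brownian in $\log\alpha$. Three is the critical dimension for such a field to hit points. We borrow the covering and second moment methods for hitting probabilities [4], a translation argument for polarity [5], and the comparison with a threshold used in [2].

Section 2 defines the selection rules and Section 3 states the results. Section 4 applies them to the simulation model of [13], and Section 5 concludes. Proofs are in Section 6 and the Appendix.

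## 2 Selection of the hyper-parameters

Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)$, with $Y_j=(Y_{1,j},Y_{2,j})$, and fix $x$. Let $K$ be the density proportional to $(1-|z|^2)_+^2$ on $\mathbb R^p$, and put $K_j=K((x-X_j)/h)$. The estimator $\check\Lambda_{h,h}(\mathbf 1|x)$ of [13] is
$$\check\lambda(h,\alpha)=\frac{\sum_jK_j\mathbb I\{Y_j\ge\check q\}}{\alpha\sum_jK_j},\qquad \check q_i=\inf\Big\{z:\sum_jK_j\mathbb I\{Y_{i,j}\ge z\}\le\alpha\sum_jK_j\Big\}.$$
Given $m$ distinct pairs $(l_j,t_j)\in(0,\infty)^2\setminus\{\mathbf 1\}$, consider
$$\mathcal H(h,\alpha)=\sum_{j=1}^mt_j^2\big(\check\lambda(l_jh,t_j\alpha)-\check\lambda(h,\alpha)\big)^2.\tag{2}$$

When every $l_j$ equals one, this is the criterion $\sum_{t\in\mathcal T}(\check\Lambda_{h,h}(t\mathbf 1|x)-t\check\Lambda_{h,h}(\mathbf 1|x))^2$ of [13]. We call it the *original criterion*. The set used there is $\mathcal T=\{1/3,2/3,1,4/3,5/3\}$, so that $m=4$. We call (2) an *extended criterion* if $l_i=1$ for some $i$ and $t_j=1$ for some $j$.

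The search grid is
$$\big(e^{\delta_n\mathbb Z}\cap[n^{-b_2},n^{-b_1}]\big)\times\big(e^{\delta_n\mathbb Z}\cap[n^{-a_2},n^{-a_1}]\big),\tag{3}$$
where $0<b_1<b_2$, $0<a_1<a_2$, $pb_2+a_2<1$, $\delta_n\to0$ and $\log(1/\delta_n)=o(\log n)$. Let $(\hat h,\hat\alpha)$ be a minimizer of (2) over (3), and set $\check\lambda_n=\check\lambda(\hat h,\hat\alpha)$.

## 3 Main results

The following conditions are imposed on a closed ball $\mathcal V$ centered at $x$.

**H.1** The density $g$ of $X$ is $C^3$ on $\mathcal V$ and $g(x)>0$.

**H.2** The conditional margins are continuous. There are positive $C^3$ functions $c_i,\nu_i$, equal to one at $x$, such that for all $x'\in\mathcal V$ and all $z$ with $\bar F_i(z|x)$ below some positive constant,
$$\bar F_i(z|x')=c_i(x')\bar F_i(z|x)^{\nu_i(x')}.$$

We speak of *proportional tails* when $\nu_1\equiv\nu_2\equiv1$. The last condition is of second-order type.

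**H.3** For some $\rho'>\rho>0$, uniformly in $(y,x')\in(0,2]^2\times\mathcal V$,
$$\alpha^{-1}S(\alpha y|x')=\Lambda(y|x')+\alpha^\rho B(y|x')+O(\alpha^{\rho'}).$$
The function $\Lambda$ is $C^3$ on $(0,\infty)^2\times\mathcal V$, and Lipschitz in $x'$ uniformly in $y\in(0,2]^2$. The function $B$ is bounded, and Lipschitz near $(\mathbf 1,x)$. Finally, $\lambda(x)>0$ and $B_0:=B(\mathbf 1|x)\ne0$.

Put $\lambda_i(x')=\partial_i\Lambda(\mathbf 1|x')$, and write $\lambda,\lambda_i$ for the values at $x$. To describe the smoothing bias, let $\pi_h$ be the probability measure proportional to $K((x-x')/h)g(x')dx'$. Let $\bar F_{i,h}=\int\bar F_i(\cdot|x')\pi_h(dx')$ and $U_i(\alpha,x')=\bar F_i(\bar F_{i,h}^{\leftarrow}(\alpha)|x')$. Define
$$\bar\lambda(h,\alpha)=\frac1\alpha\int\Lambda\big(U_1(\alpha,x'),U_2(\alpha,x')\,\big|\,x'\big)\pi_h(dx').\tag{4}$$
For proportional tails, $U_i=\alpha c_i/\int c_i\,d\pi_h$, so (4) does not depend on $\alpha$. In general, Lemma 2 gives
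$$\bar\lambda(h,\alpha)=\lambda+h^2P(\log\alpha)+O(h^3\log^3n),\tag{5}$$
where, with $\psi_i(z)=\nabla c_i(x)+z\nabla\nu_i(x)$ and $\mu_2=\int z_1^2K(z)dz$,
$$\frac{P(z)}{\mu_2}=\frac{\operatorname{tr}\nabla^2\lambda(x)}2+\nabla\lambda(x)\cdot\frac{\nabla g(x)}{g(x)}+\sum_{i=1}^2\nabla\lambda_i(x)\cdot\psi_i(z)-\frac{\partial_{12}\Lambda(\mathbf 1|x)}2|\psi_1(z)-\psi_2(z)|^2 .$$

We say that a random sequence $E_n$ has *Pareto index* $\kappa>0$ if, for each $\kappa'<\kappa$, there are $c,C>0$ such that
$$cz^{-\kappa}\le\liminf_n\mathbb P(|E_n|>z)\le\limsup_n\mathbb P(|E_n|>z)\le Cz^{-\kappa'},\qquad z\ge1.$$
It has Pareto index $0$ if $|E_n|\to\infty$ in probability. Adding a bounded term or an $o_{\mathbb P}(1)$ term does not change the index. From now on,
$$\kappa=m\ \text{ if }m\le2,\qquad\kappa=m-3\ \text{ if }m\ge3.\tag{6}$$
We write $E_n\asymp_{\mathbb P}r_n$ when $\log(E_n/r_n)=O_{\mathbb P}(1)$. Given a reference bandwidth $h_n$, define $\alpha_n$ and $r_n$ by
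$$r_n=\alpha_n^\rho=(nh_n^p\alpha_n)^{-1/2}.\tag{7}$$

**Theorem 1.** *Suppose **H.1**–**H.3** hold with proportional tails, and use the original criterion. Let $h_n=n^{-b_1}$ and assume $a_1<(1-pb_1)/(1+2\rho)<a_2$. Then*
$$r_n^{-1}\big(\check\lambda_n-\bar\lambda(\hat h,\hat\alpha)\big)$$
*has Pareto index $\kappa$. If $m\ne3$, then also $\hat h\asymp_{\mathbb P}n^{-b_1}$ and $\hat\alpha\asymp_{\mathbb P}\alpha_n$.*

Thus the rule attains the rate $r_n$ with two contrasts or with four, but not with three.

Informally, the $m$ contrasts can all vanish when $m\le2$. The grid point closest to a zero then wins, which favors regions of small variance. When $m\ge4$, a region where the noise is $z$ times too large produces a competitive value with probability of order $z^{3-m}$. When $m=3$, this probability is at least of order $1/\log z$, and some very noisy region eventually wins.

To include the smoothing bias, let $b_\star=1/(4+p+2/\rho)$ and, if $P\not\equiv0$,
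$$r_n^\star=n^{-2b_\star}(\log n)^{pb_\star\deg P}.$$
This *balancing rate* is the order of the minimum of $(nh^p\alpha)^{-1/2}+\alpha^\rho+h^2|P(\log\alpha)|$ over the grid, provided that
$$b_1<b_\star<b_2,\qquad a_1<2b_\star/\rho<a_2.\tag{8}$$

**Corollary 1.** *Suppose the assumptions of Theorem 1 hold.*

*(i) If $b_1\ge b_\star$, then $(\check\lambda_n-\lambda)/r_n$ has Pareto index $\kappa$. In particular, for $m=4$ it is bounded in probability, but $\mathbb E|\check\lambda_n-\lambda|/r_n\to\infty$.*

*(ii) If $b_1<b_\star$, $P\not\equiv0$ and $m\ne3$, then $|\check\lambda_n-\lambda|\asymp_{\mathbb P}n^{-2b_1}$.*

In case (ii), offering larger bandwidths makes the estimator polynomially worse. The reason is that a mixture of tail copulas is still homogeneous. When the marginal tails are not proportional, the criterion can see part of the smoothing bias.

**Theorem 2.** *Suppose **H.1**–**H.3** and (8) hold, with $\partial_{12}\Lambda(\mathbf 1|x)\ne0$ and $\nabla\nu_1(x)\ne\nabla\nu_2(x)$. For the original criterion with $m\notin\{1,3\}$,*
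$$|\check\lambda_n-\lambda|\asymp_{\mathbb P}r_n^\star(\log n)^{1-pb_\star}.$$

An extended criterion removes both losses.

**Theorem 3.** *Suppose **H.1**–**H.3** and (8) hold, with $P\not\equiv0$. For any extended criterion, $(\check\lambda_n-\lambda)/r_n^\star$ has Pareto index $\kappa$. In particular, it is bounded in probability if and only if $m\ne3$. In that case, its weak limit points have a finite second moment if and only if $m\ge6$.*

For instance, one may add $(1/2,1)$ and $(2,1)$ to the four pairs of [13]. This rule needs no estimate of $\rho$, of the bias or of the variance.

## 4 Illustration on the Gumbel model

In [13, Section 4], $X$ is uniform on $[0,1]$ and the copula is Gumbel with parameter $\theta(x)=12x^2-12x+5$. Let $\ell(y)=(y_1^\theta+y_2^\theta)^{1/\theta}$. A Taylor expansion gives **H.3** with $\rho=1$ and $B=(\ell^2-\sum_iy_i^2\partial_i\ell)/2$, so that $B_0>0$. Take $x=1/2$.

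In Case 1 of [13], the margins do not depend on the covariate and $P=\mu_2\lambda''(1/2)/2>0$. In Case 2, **H.2** holds with $c_i\equiv1$, $\nu_1'(1/2)=\pi$ and $\nu_2'(1/2)=2\pi$. With $[b_1,b_2]=[1/20,1/5]$ and $[a_1,a_2]=[1/10,1/2]$, the errors are as follows.

| | Original criterion, $m=4$ (exact order) | Extended criterion, $m=6$ ($O_{\mathbb P}$) |
|---|---|---|
| Case 1 | $n^{-1/10}$ | $n^{-2/7}$ |
| Case 2 | $n^{-2/7}(\log n)^{8/7}$ | $n^{-2/7}(\log n)^{2/7}$ |

The original criterion therefore does worse in the apparently simpler case.

## 5 Conclusion

In the models considered, homogeneity can select both hyper-parameters at the balancing rate, provided that the bandwidth is dilated as well and that $m\neq3$. Six contrasts are needed for a finite limiting mean squared error. These statements hold for a fixed distribution and are not uniform over a class. They concern the refining geometric grids (3), whereas the simulations of [13] use a fixed arithmetic grid, so they do not quantify the finite-sample errors reported there.

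## 6 Proofs

Positive constants $c,C,\varepsilon$ may change from line to line. They never depend on $n$, on the grid point or on the box under study. Let $\mathcal G_n$ be the union of the grid (3) and its $m$ dilates by the $(l_j,t_j)$. It has $n^{o(1)}$ elements.

### 6.1 Preliminary results

Let $\mu$ be the measure on $(0,\infty]^2\setminus\{(\infty,\infty)\}$ with Lebesgue margins and distribution function $\Lambda(\cdot|x)$. Put $f(y)=\mathbb I\{y\le\mathbf 1\}-\sum_i\lambda_i\mathbb I\{y_i\le1\}$ and
$$R_1(u)=\frac{e^{-pu/2}}{g(x)}\int K(z)K(e^{-u}z)dz,\qquad R_2(v)=e^{-v/2}\int f(y)f(e^{-v}y)\mu(dy).$$
The first two lemmas hold under **H.1**–**H.3** and are proved in the Appendix.

**Lemma 1.** *The function $R(u,v)=R_1(u)R_2(v)$ is the covariance of a centered stationary Gaussian field $\xi$ on $\mathbb R^2$. Its spectral density lies between two positive multiples of*
$$(1+\omega_1^2)^{-3}(1+\omega_2^2)^{-1}.\tag{9}$$
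*Moreover, $|R(s)|\le Ce^{-|s|/2}$, and $R_2$ is even and $C^1$ on $[0,\infty)$.*

**Lemma 2.** *Expansion (5) holds uniformly on $\mathcal G_n$. For each $n$ there is a copy of $\xi$ such that, with probability tending to one, for all $(h,\alpha)\in\mathcal G_n$,*
$$\check\lambda(h,\alpha)=\bar\lambda(h,\alpha)+\alpha^\rho\big(B_0+O(n^{-\varepsilon})\big)+\frac{\xi(\log h,\log\alpha)+O(n^{-\varepsilon})}{(nh^p\alpha)^{1/2}}.\tag{10}$$

We now set up the corresponding Gaussian problem. For $s=(u,v)$, let $\sigma(s)=e^{-(pu+v)/2}$. Two settings are treated together:

- $\mathcal D=\{u\le0\}$ and $\beta(s)=e^{\rho v}$;
- $\mathcal D=\mathbb R^2$ and $\beta(s)=e^{2u}+e^{\rho v}$.

Put $w=\sigma+\beta$. Let $\mathcal D_n\subset\mathcal D$ be rectangles which eventually contain each compact subset of $\mathcal D$. Let $\Gamma_n$ be the intersection of $\mathcal D_n$ with a translate of $\delta_n\mathbb Z^2$. With $e_0=0$ and $e_j=(\log l_j,\log t_j)$, define
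$$Z(s)=\big(t_j\{\sigma(e_j)\xi(s+e_j)-\xi(s)\}\big)_{1\le j\le m},\qquad G_n=\sigma\xi+d_{n,0},\qquad H_n=\sigma Z+d_n.$$
Here $G_n$ represents the error and $H_n$ the vector of contrasts. The drifts are deterministic and smooth, and are assumed to satisfy, on $\mathcal D_n$,
$$c\beta\le|d_n|\le C\beta,\qquad|d_{n,0}|+|\nabla d_{n,0}|+|\nabla d_n|\le C\beta.\tag{11}$$
We also assume that $d_n$ converges locally uniformly to a smooth function $d_\infty$. Finally, let $M_n=\min_{\Gamma_n}|H_n|$, and set $\tau_n=\delta_n^{2/m}$ if $m\le2$ and $\tau_n=1$ otherwise.

Tile $\mathcal D$ by squares, called *boxes*, of side $\ell_0=\min(1,\min_{i\ne j}|e_i-e_j|/10)$. Write $\sigma_Q,w_Q$ for the values at the center of a box $Q$. In both settings $w(s)\ge e^{c|s|}$ on $\mathcal D$, so
$$\sum_Qw_Q^{-\iota}<\infty\quad\text{for every }\iota>0.\tag{12}$$

By (9), $\mathbb E(\xi(s)-\xi(s'))^2\le C\varrho(s-s')^2$, where $\varrho(u,v)=|u|+|v|^{1/2}$. Dudley's bound and the Borell–TIS inequality [1, Theorems 1.3.3 and 2.1.1] then give a continuous version with two properties:

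- The supremum of $|\xi|$ on a box is sub-Gaussian.
- The oscillation on an $\eta\times\eta^2$ rectangle, divided by $\eta$, is sub-Gaussian uniformly in $\eta\le1$.

Both properties hold uniformly for the fields $\xi'$ below, whose variances and increment variances are smaller. We write $Z'$, $Z''$, $Z^\zeta$ for $Z$ computed from $\xi'$, $\xi''$, $\zeta$.

**Lemma 3.** *(i) Let $\zeta$ be a centered stationary Gaussian field with spectral density of order (9). Then $Z^\zeta(s)$ is nondegenerate. For $s\ne s'$ in the same box, $\eta>0$ and $\vartheta,\vartheta'\in\mathbb R^m$,*
$$\mathbb P\big(|Z^\zeta(s)+\vartheta|\le\eta,\ |Z^\zeta(s')+\vartheta'|\le\eta\big)\le C\eta^m\min\{1,\eta/\varrho(s-s')\}^m.$$

*(ii) There are $c_*,L>0$ with the following property. For each box $Q$, one can represent $\xi$ as $\xi'+\sum_{i=0}^mN_i\phi_i$, with deterministic $\phi_i$ and independent standard normal $N_i$, independent of the Gaussian field $\xi'$, so that*
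$$(\xi,Z)=(\xi',Z')+c_*(N_0,\dots,N_m)\quad\text{on }Q.$$
*For two boxes at distance greater than $L$, this can be done simultaneously, with the same $\xi'$ and two independent families $(N_i)$.*

**Proof** – Let $\|\phi\|_*^2=\sum_{i\le3,\,k\le1}\|\partial_u^i\partial_v^k\phi\|_2^2$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\sum_kz_k\phi(s_k)\Big|^2\le C\|\phi\|_*^2\operatorname{Var}\Big(\sum_kz_k\zeta(s_k)\Big).\tag{13}$$
For $0\le j\le m$, let $\chi_j\in C_c^\infty$ equal one on $Q+e_j$ and zero on the other $Q+e_i$. Take these functions to be translates of fixed ones.

(i) Nondegeneracy follows from (13) with $\phi=\chi_j$. Given $z,z'\in\mathbb R^m$, choose $j$ maximizing $|z_j'|$. Let $\phi$ be $\chi_j$ times the function whose value at $e_j+(u'',v'')$ is
$$u''-u\qquad\text{or}\qquad|v'-v|^{-1/2}\min(|v''-v|,|v'-v|),$$
according as $|u'-u|\ge|v'-v|^{1/2}$ or not. Then $\|\phi\|_*\le C$. Moreover, $\phi$ vanishes at all the points $s+e_i$ and $s'+e_i$ except $s'+e_j$, where $|\phi|\ge\varrho(s-s')/2$. Hence
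$$\operatorname{Var}\big(z\cdot Z^\zeta(s)+z'\cdot Z^\zeta(s')\big)\ge c|z'|^2\varrho(s-s')^2.$$
The conditional covariance of $Z^\zeta(s')$ given $Z^\zeta(s)$ is thus at least $c\varrho(s-s')^2$ times the identity, which proves the bound.

(ii) By (13), $R(s-s')-\sum_i\phi_i(s)\phi_i(s')$ is a covariance whenever $\sum_i\|\phi_i\|_*^2$ is small enough. The linear map $(\xi(s+e_j))_{0\le j\le m}\mapsto(\xi(s),Z(s))$ is invertible, so suitable small linear combinations of the $\chi_j$ serve as $\phi_i$. For two distant boxes, use both families. ■

The next two lemmas bound the probability of a small contrast from above and from below. Let $A_Q(M)=\{\min_{Q\cap\Gamma_n}|H_n|\le\tau_nM\}$.

**Lemma 4.** *For $s\in\mathcal D_n$ and $\eta>0$, one has $\mathbb P(|H_n(s)|\le\eta w(s))\le C\eta^m$. If $m\ne3$ and $M>0$, then*
$$\mathbb P(A_Q(M))\le C(M/w_Q)^\kappa,\qquad\mathbb P(A_Q(M)\cap A_{Q'}(M))\le C(M/w_Q)^\kappa(M/w_{Q'})^\kappa,$$
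*the second bound holding when $\operatorname{dist}(Q,Q')>L$. If $m=3$, then*
$$\mathbb P\Big(\min_{Q\cap\Gamma_n}|(G_n,H_n)|\le M\Big)\le CM/w_Q.$$

**Proof** – Use Lemma 3(ii). We claim that, for $s\in Q\cap\mathcal D_n$ and every $\xi'$-measurable $\eta>0$,
$$\mathbb P\big(|H_n(s)|\le\eta w(s)\,\big|\,\xi'\big)\le C\eta^m(1+|Z'(s)|)^m.\tag{14}$$
If $|d_n|\le2\sigma(1+|Z'|)$ at $s$, then $w\le C\sigma(1+|Z'|)$, and (14) follows because the normal density is bounded. Otherwise $|\sigma Z'+d_n|\ge|d_n|/2\ge cw$. For $\eta\le c/2$, the probability is then at most
$$C(\eta w/\sigma)^m\exp\{-w^2/(C\sigma^2)\}\le C\eta^m,$$
and for larger $\eta$ the claim is trivial. Taking expectations in (14) gives the first assertion.

We next show that, for $m\neq3$,
$$\mathbb P(A_Q(M)|\xi')\le(M/w_Q)^\kappa\Theta_Q,\qquad\mathbb E\Theta_Q^2\le C.$$
If $m\le2$, sum (14) over the $O(\delta_n^{-2})=O(\tau_n^{-m})$ grid points of $Q$.

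If $m\ge4$, we may assume $\eta:=M/w_Q<1$. Cut $Q$ into $O(\eta^{-3})$ rectangles $I$ with sides at most $\eta$ and $\eta^2$. Let $\eta\Omega_I$ be the oscillation of $Z'$ on $I$. By (11), the oscillation of $H_n/\sigma$ on $I\cap\mathcal D_n$ is at most $\eta\Omega_I+C\eta w_Q/\sigma_Q$. Therefore, if $|H_n|\le M$ somewhere in $I\cap\Gamma_n$, then $|H_n(s_I)|\le C\eta(1+\Omega_I)w(s_I)$ at a prescribed point $s_I\in I\cap\Gamma_n$. By (14) one can take
$$\Theta_Q=C\sup_Q(1+|Z'|)^m\,\eta^3\sum_I(1+\Omega_I)^m,$$
which is bounded in $L^2$.

This proves the bound for one box. For two distant boxes, the events are independent given $\xi'$, and the Cauchy–Schwarz inequality applies. For $m=3$, the argument just given for dimension four applies to $(G_n,H_n)$, whose drift has norm of order $\beta$. ■

Put $\Psi(\eta)=\eta^\kappa$ if $m\ne3$, and $\Psi(\eta)=1/\log(1/\eta)$ if $m=3$.

**Lemma 5.** *Let $\zeta$ be as in Lemma 3(i), $Q$ a box and $0<\eta\le1/2$. The following holds for $n\ge n_0(Q,\eta)$. Suppose that an event $F$, a deterministic function $\vartheta$ and a constant $c_F>0$ satisfy*
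$$\mathbb P\big(F,\ |Z^\zeta(s)+\vartheta(s)|\le r\big)\ge c_Fr^m\quad\text{for all }r\le1\tag{15}$$
*at half of the points $s\in Q\cap\Gamma_n$ or more. Then*
$$\mathbb P\Big(F,\ \min_{Q\cap\Gamma_n}|Z^\zeta+\vartheta|\le\tau_n\eta\Big)\ge c\,c_F^2\,\Psi(\eta).$$

**Proof** – Let $r=\tau_n\eta$, and let $\mathcal N$ count the points of $Q\cap\Gamma_n$ where $|Z^\zeta+\vartheta|\le r$. Then $\mathbb E(\mathcal N\mathbb I_F)\ge c\,c_F\delta_n^{-2}r^m$. Lemma 3(i) gives $\mathbb E\mathcal N^2\le C\delta_n^{-2}r^m\Sigma$, where
$$\Sigma=\sum_{s\in\delta_n\mathbb Z^2\cap[-1,1]^2}\min\{1,r/\varrho(s)\}^m.$$
Hence $\mathbb P(F,\mathcal N>0)\ge c\,c_F^2r^m/(\delta_n^2\Sigma)$. Note that $\{\varrho\le t\}$ has area proportional to $t^3$.

If $m\le2$, then $r^m=\delta_n^2\eta^m$ and $\Sigma\le1+\delta_n^2\sum_{s\ne0}\varrho(s)^{-m}$. The points off the axes contribute at most $\int_{[-1,1]^2}\varrho^{-m}<\infty$. The axes contribute at most $C\delta_n^{2-m}\sum_{i\le1/\delta_n}i^{-m}\le C$. Thus $\Sigma\le C$.

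If $m\ge3$, then $\delta_n^2\Sigma$ converges to an integral bounded by $C\int_0^2\min(1,\eta/t)^mt^2dt$. This is $O(\eta^3)$ for $m\ge4$ and $O(\eta^3\log(1/\eta))$ for $m=3$. ■

**Lemma 6.** *If $m\ne3$, then $\limsup_n\mathbb P(M_n>\tau_nM)\le Ce^{-c\log^2M}$ for $M\ge1$. If $m=3$, then $M_n\to0$ in probability.*

**Proof** – Take a nonzero even $\chi\in C_c^\infty(\mathbb R^2)$ with nonnegative Fourier transform. The spectral density of $R\chi$ is the convolution of that of $R$ with a nonnegative Schwartz function, so it is again of order (9). After multiplying $\chi$ by a small constant, $R-R\chi$ is a covariance. We may thus write $\xi=\zeta+\xi''$ with independent summands, where $\zeta$ has covariance $R\chi$ and hence a finite dependence range.

For large $J$, choose $k\ge cJ^2$ boxes in $[-J,0]^2$ on which the restrictions of $Z^\zeta$ are independent. Let $\Xi^2$ be the sum, over these boxes, of the average of $|Z''|^2$ on $Q\cap\Gamma_n$. Then $\mathbb E\Xi\le C\sqrt k$.

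The variable $\Xi$ is the norm of a Gaussian vector. Its covariance operator has norm at most $C\sup_Q\sum_{Q'}e^{-\operatorname{dist}(Q,Q')/2}\le C$. By the Borell–TIS inequality, $\Xi\le C\sqrt k$ with probability at least $1-e^{-ck}$.

On $[-J,0]^2$ one has $|d_n|/\sigma\le C$. On the event above, at least half of the boxes therefore have $|Z''+d_n/\sigma|\le C$ at half of their grid points or more. Condition on $\xi''$ and apply Lemma 5 in each of these boxes, with $F$ the sure event. Since $\sigma\le e^{(p+1)J/2}$ there, independence yields
$$\limsup_n\mathbb P\big(M_n>\tau_n\eta e^{(p+1)J/2}\big)\le e^{-cJ^2}+e^{-cJ^2\Psi(\eta)}.$$
For $m\ne3$, take $\eta=1/2$. For $m=3$, take $\eta=e^{-(p+2)J/2}$ and let $J\to\infty$. ■

The last lemma shows that, in the critical dimension, the limiting contrasts never vanish together.

**Lemma 7.** *If $m=3$, then almost surely $\sigma Z+d_\infty$ has no zero in $\mathcal D$.*

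**Proof** – Let $V=Z+d_\infty/\sigma$ and fix a box $Q$. We first show that $V(Q)$ has zero volume. Cut $Q$ into $k^3$ rectangles with sides $\ell_0/k$ and $\ell_0/k^2$. For the lower left corner $s_k$ of one of them,
$$\mathbb E\operatorname{vol}V(Q)\le\mathbb E\operatorname{vol}V_k([0,\ell_0]^2),\qquad V_k(u,v)=k\{V(s_k+(u/k,v/k^2))-V(s_k)\}.$$
Pass to a subsequence along which $s_k$ converges. The deterministic part of $V_k$ then tends to $u$ times a fixed vector. By stationarity, the random part can be studied at the origin.

By (9), $\partial_uZ$ exists and is continuous in mean square. Hence $k\{Z(u/k,v/k^2)-Z(0,v/k^2)\}\to u\,\partial_uZ(0)$ in $L^2$.

The covariances of $k\{Z(0,v/k^2)-Z(0)\}$ are fixed linear combinations of terms
$$k^2\{R_2(t+(v-v')/k^2)-R_2(t+v/k^2)-R_2(t-v'/k^2)+R_2(t)\}.$$
These tend to $0$ if $t\ne0$, and to $-2R_2'(0+)\min(v,v')$ if $t=0$. The covariance of this process with $\partial_uZ(0)$ is $O(1/k)$, since $R_2$ is locally Lipschitz.

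The increment bound gives tightness. Thus $V_k$ converges weakly, in the uniform norm, to $uD+W(v)$. Here $W$ is a possibly degenerate Brownian motion in $\mathbb R^3$, and $D$ is an independent random vector.

Given $D$, the range of this limit lies in the cylinder over the projection of $W$ on a plane orthogonal to $D$. A planar Brownian path has zero area, by Lévy's theorem [15, Theorem 2.24]. So the range has zero volume. The volume of the range is upper semicontinuous in the uniform norm, and is bounded by the uniformly integrable variables $C\|V_k\|_\infty^3$. Hence $\mathbb E\operatorname{vol}V(Q)=0$.

Now use Lemma 3(ii). The set $(Z'+d_\infty/\sigma)(Q)$ is a translate of $V(Q)$, so it is null. It is independent of $-c_*(N_1,N_2,N_3)$, and therefore contains this vector with probability zero. ■

### 6.2 Proof of main results

**Proposition 1.** *Let $\hat s_n\in\Gamma_n$ satisfy $|H_n(\hat s_n)|\le2M_n$ with probability tending to one. Then $G_n(\hat s_n)$ has Pareto index $\kappa$. If $m\ne3$, then $\hat s_n=O_{\mathbb P}(1)$.*

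**Proof** – All the bounds depend only on the law of $\xi$, so the copy of $\xi$ may change with $n$.

*The case $m=3$.* Let $\mathcal K$ be a finite union of boxes. By Lemma 7, $\min_{\mathcal K}|H_n|$ is bounded away from zero in probability. By Lemma 6, it follows that $\mathbb P(\hat s_n\in\mathcal K)\to0$ and that $|H_n(\hat s_n)|\le1$ with probability tending to one. Lemma 4 then gives
$$\limsup_n\mathbb P(|G_n(\hat s_n)|\le z)\le C(z+1)\sum_{Q\not\subset\mathcal K}w_Q^{-1}.$$
By (12), this tends to zero as $\mathcal K$ increases to $\mathcal D$.

*Upper bound for $m\ne3$.* Let $\iota>0$ be small and $y\ge2$. Lemmas 4 and 6 and (12) give
$$\limsup_n\mathbb P(w(\hat s_n)>y)\le Ce^{-c\iota^2\log^2y}+C\sum_{w_Q\ge cy}(y^\iota/w_Q)^\kappa\le C_\iota y^{-\kappa+(\kappa+1)\iota}.$$
In particular, $\hat s_n$ is tight. The set $\{w\le y\}$ is covered by $O(\log^2y)$ boxes, and on this set $|G_n|\le Cy(1+|\xi|)$. So $|G_n|\le Cy^{1+\iota}$ throughout the set, outside an event whose probability decays faster than any power of $y$. Since $\iota$ is arbitrary, the upper bound follows.

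*Lower bound for $m\ne3$.* For a box $Q\subset(-\infty,0]^2$, let $\tilde Q$ be the union of the boxes at distance at most $L$ from $Q$. Let $F=\{\xi\ge1\text{ on }\tilde Q\}$. On $F$, one has $G_n\ge c\sigma_Q-C$ throughout $\tilde Q$. Given $z\ge1$, choose $Q$ so that this bound exceeds $z$ and $\sigma_Q\le Cz$.

We check (15) for $\zeta=\xi$ and $\vartheta=d_n/\sigma$, which is bounded on $Q$. In Lemma 3(ii), replace $\phi_0$ by a smooth compactly supported function equal to $c\sigma_Q/\sigma$ on $\tilde Q$ and on all the $Q+e_j$. This is allowed by (13) for small $c$, uniformly in $Q$. Since $\sigma(s+e_j)=\sigma(s)\sigma(e_j)$, the new $\phi_0$ does not contribute to $Z$ on $Q$.

With probability at least $1/2$, $|\xi'|+|Z'|\le C$ on $\tilde Q$. Given such a $\xi'$, the event $|Z(s)+\vartheta(s)|\le r$ depends only on $N_1,\dots,N_m$, has probability at least $cr^m$, and forces these variables to be bounded. The independent event $\{N_0\ge C\}$, with $C$ large, then implies $F$. This proves (15).

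Apply Lemma 5 with $\eta=M/\max_Q\sigma$, where $M\le1/2$, and then Lemma 4 and (12). For large $n$,
$$\mathbb P\Big(\big(F\cap A_Q(M)\big)\setminus\bigcup_{\operatorname{dist}(Q,Q')>L}A_{Q'}(2M)\Big)\ge(cM^\kappa-CM^{2\kappa})\sigma_Q^{-\kappa}.$$
For a small fixed $M$, this is at least $cz^{-\kappa}$. On this event, every grid point with $|H_n|\le2M_n$ lies in $\tilde Q$, where $G_n>z$. ■

**Proof of Theorems 1–3** – For Theorem 1, take $h_n=n^{-b_1}$ and the half-plane setting. For Theorems 2 and 3, take the full-plane setting and complete (7) by
$$r_n=h_n^2\log n\qquad\text{and}\qquad r_n=h_n^2(\log n)^{\deg P},$$
respectively. In the last case $r_n=r_n^\star$.

Use the coordinates $s=(\log(h/h_n),\log(\alpha/\alpha_n))$ and shift $\xi$ accordingly. The assumptions on $a_i,b_i$ ensure that the search rectangle $\mathcal D_n$ eventually contains each compact subset of $\mathcal D$. One has $(nh^p\alpha)^{-1/2}=r_n\sigma(s)$ and $\alpha^\rho=r_ne^{\rho v}$. Define the $j$th coordinate of $d_n$ by
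$$d_{n,j}(s)=B_0t_j(t_j^\rho-1)e^{\rho v}+t_j\frac{h^2}{r_n}\big\{l_j^2P(\log(t_j\alpha))-P(\log\alpha)\big\}.$$
Let $d_{n,0}=B_0e^{\rho v}$ for Theorems 1 and 2, and $d_{n,0}=B_0e^{\rho v}+h^2P(\log\alpha)/r_n$ for Theorem 3.

The upper bounds in (11) and the convergence of $d_n$ follow because $-\log\alpha/\log n\in[a_1,a_2]$ and $\log\alpha_n/\log n$ converges. For the lower bound, consider the second term of $d_{n,j}$.

- For Theorem 1 it vanishes, since $P$ is constant and $l_j=1$.
- For Theorem 2, where $\deg P=2$, it equals $e^{2u}\{t_j\log t_j\,P'(\log\alpha)/\log n+o(1)\}$.
- For Theorem 3, it equals $e^{2u}\{t_j(l_j^2-1)P(\log\alpha)/(\log n)^{\deg P}+o(1)\}$.

The $o(1)$ terms are uniform, and both ratios are bounded away from zero in absolute value. For Theorem 2, the vectors $(t_j\log t_j)_j$ and $(t_j(t_j^\rho-1))_j$ are linearly independent, because $m\ge2$ and $(t^\rho-1)/\log t$ is strictly increasing. For Theorem 3, $(t_j(l_j^2-1))_j$ and $(t_j(t_j^\rho-1))_j$ are linearly independent by the definition of an extended criterion. Hence (11) holds in all cases.

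By Lemma 2, with probability tending to one and uniformly on $\Gamma_n$,
$$\mathcal H^{1/2}/r_n=|H_n|+O(n^{-\varepsilon}w).$$
For Theorem 1, this uses the exact cancellation of $\bar\lambda$ in the contrasts. For the other two theorems, the remainder in (5) is $O(n^{-\varepsilon}r_ne^{2u})$. Similarly, the error divided by $r_n$ equals $G_n+O(n^{-\varepsilon}w)$. Here the error is centered at $\bar\lambda$ for Theorems 1 and 2, and at $\lambda$ for Theorem 3.

The grid has $n^{o(1)}$ points. By the first bound of Lemma 4, with probability tending to one, $|H_n|\ge n^{-\varepsilon/2}w$ at all of them. Both remainders are then $O(n^{-\varepsilon/2}|H_n|)$. Consequently, the selected point $\hat s_n$ satisfies $|H_n(\hat s_n)|\le2M_n$. By Lemma 6, its normalized error is $G_n(\hat s_n)+o_{\mathbb P}(1)$.

Proposition 1 now proves Theorems 1 and 3. The statement on second moments follows by integrating the tail bounds, since $\kappa>2$ exactly when $m\ge6$.

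For Theorem 2, Proposition 1 gives $\check\lambda_n-\bar\lambda(\hat h,\hat\alpha)=O_{\mathbb P}(r_n)$ and $\hat h\asymp_{\mathbb P}h_n$. By (5),
$$|\check\lambda_n-\lambda|\asymp_{\mathbb P}h_n^2\log^2n=r_n\log n=r_n^\star(\log n)^{1-pb_\star}.\qquad■$$

**Proof of Corollary 1** – Here $P$ is constant and $h_n=n^{-b_1}$. If $b_1\ge b_\star$, then $h_n^2=O(r_n)$, so $(\bar\lambda-\lambda)/r_n$ is bounded on the grid and the Pareto index is unchanged. For $\kappa=1$, Fatou's lemma gives the divergence of the mean. If $b_1<b_\star$, then $h_n^2/r_n\to\infty$, and the term $\hat h^2P$ of (5) dominates. ■

## Appendix

**Proof of Lemma 1** – In polar coordinates, $R_1$ is a positive multiple of the autocorrelation of $e^{-pt/2}(1-e^{-2t})^2\mathbb I\{t>0\}$. This function has Fourier transform $8/\{z(z+2)(z+4)\}$, with $z=p/2+i\omega_1$. This gives the first factor in (9). Also, $|R_1(u)|\le Ce^{-p|u|/2}$.

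By homogeneity, $\mu$ is the image of $dr\otimes\mu_0(dy)$ under $(r,y)\mapsto ry$, where $\mu_0$ is a finite measure on $\{\min(y_1,y_2)=1\}$. So $R_2$ is the $\mu_0$-integral of the autocorrelations of $t\mapsto e^{-t/2}f(e^{-t}y)$. Its spectral density is
$$\frac1{2\pi|z|^2}\int\big|\max(y_1,y_2)^{-z}-\lambda_1y_1^{-z}-\lambda_2y_2^{-z}\big|^2\mu_0(dy),\qquad z=\tfrac12+i\omega_2.$$
The integral is bounded above.

For the lower bound, note that $\lambda_1+\lambda_2=\lambda<1$, since $\lambda=1$ would force $\Lambda=\min$, which is not differentiable. When $y_1=1$, the modulus is at least $|(1-\lambda_2)y_2^{-1/2}-\lambda_1|$. This does not depend on $\omega_2$ and vanishes for at most one $y_2$. The case $y_2=1$ is symmetric. The measure $\mu_0$ charges the set of finite points, because $\lambda>0$. It has no atom there, because an atom would create a kink in $\Lambda(\cdot|x)$. The integral is therefore bounded below.

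Finally, $R_2$ is even by homogeneity. Expanding the product gives, for $v\ge0$,
$$e^{v/2}R_2(v)=\lambda(1-\lambda)+\lambda_1^2+\lambda_2^2-\lambda_1(1-\lambda_2)\Lambda(1,e^v|x)-\lambda_2(1-\lambda_1)\Lambda(e^v,1|x),$$
which is bounded and $C^1$. ■

**Proof of Lemma 2** – All bounds are uniform on $\mathcal G_n$.

*Step 1: bias.* By **H.2**, $U_i=c_it^{\nu_i}$, where $t$ solves $\int c_it^{\nu_i}d\pi_h=\alpha$. For $|x'-x|\le h$ and $|\log t|\le C\log n$,
$$c_i(x')t^{\nu_i(x')-1}=1+\psi_i(\log t)\cdot(x'-x)+O(h^2\log^2n).$$
Since $K$ is symmetric, the $\pi_h$-integral of this expression is $1+O(h^2\log^2n)$. By monotonicity, $t=\alpha(1+O(h^2\log^2n))$. It follows that
$$\frac{U_i}\alpha=1+\psi_i(\log\alpha)\cdot(x'-x)+O(h^2\log^2n),\qquad\frac{\partial U_i}{\partial\alpha}=\frac{\nu_ic_it^{\nu_i}}{\int\nu_ic_it^{\nu_i}d\pi_h}=1+O(h\log n).\tag{16}$$

Expand (4) to second order around $\mathbf 1$. The linear terms are handled with the identity $\int(U_i/\alpha-1)d\pi_h=0$. For the quadratic terms, homogeneity gives $\partial_{11}\Lambda=\partial_{22}\Lambda=-\partial_{12}\Lambda$ at $\mathbf 1$. This yields (5).

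Next let $T(y)=\alpha^{-1}\int S(U_1(\alpha y_1,x'),U_2(\alpha y_2,x')|x')\pi_h(dx')$. By **H.3** and (16), for $|y-\mathbf 1|\le1/2$,
$$T(y)=\bar\lambda(h,\alpha)+B_0\alpha^\rho+\sum_i\lambda_i(y_i-1)+O\big((n^{-\varepsilon}+|y-\mathbf 1|)(\alpha^\rho+|y-\mathbf 1|)\big).\tag{17}$$

*Step 2: linearization.* Let $k=nh^p\alpha$, which exceeds a positive power of $n$, and let $\upsilon=(\log n/k)^{1/2}$. Put
$$\tilde Y_j=\alpha^{-1}\big(\bar F_{1,h}(Y_{1,j}),\bar F_{2,h}(Y_{2,j})\big),\qquad\hat T(y)=\frac{\sum_jK_j\mathbb I\{\tilde Y_j\le y\}}{\alpha\sum_jK_j}.$$
The function $T$ is the population version of $\hat T$. Its margins are the identity, so it is Lipschitz. Write $\Delta=\hat T-T$, and let $\hat T_i,\Delta_i$ denote the margins.

Apply Bernstein's inequality to $\sum_jK_j$ and to the increments between points of a grid of mesh $1/k$, and interpolate by monotonicity. With probability $1-O(1/n)$, one gets $\sum_jK_j=nh^pg(x)(1+O(n^{-\varepsilon}))$ and
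$$|\Delta(y)-\Delta(y')|\le C(\upsilon|y-y'|^{1/2}+\upsilon^2),\qquad y,y'\in[0,2]^2,$$
together with the same bound for each $\Delta_i$. A union bound covers $\mathcal G_n$.

Almost surely, there are no ties among the coordinates of the $\tilde Y_j$ with $K_j>0$, and $\check q_i$ is a sample value. Thus $\hat y_i=\bar F_{i,h}(\check q_i)/\alpha$ satisfies $\hat T_i(\hat y_i)=1+O(1/k)$, and $\check\lambda(h,\alpha)=\hat T(\hat y)$. This gives first $\hat y_i=1+O(\upsilon)$, and then $\hat y_i-1=-\Delta_i(1)+O(\upsilon^{3/2})$. By (17),
$$\check\lambda(h,\alpha)=\bar\lambda(h,\alpha)+B_0\alpha^\rho+\Delta(\mathbf 1)-\sum_i\lambda_i\Delta_i(1)+O\big(n^{-\varepsilon}(\alpha^\rho+k^{-1/2})\big).$$
Hence (10) holds with $\xi$ replaced by the centered sum
$$\xi_n(h,\alpha)=\frac1{g(x)\sqrt k}\sum_jK_j\{f(\tilde Y_j)-\bar f\},\qquad\bar f=\frac{\mathbb E(K_1f(\tilde Y_1))}{\mathbb EK_1}=O(\alpha).$$

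*Step 3: coupling.* Take $(h,\alpha),(h',\alpha')\in\mathcal G_n$ with $\alpha\le\alpha'$, and let $x'$ lie in both windows. The expectation of $f(\tilde Y_1)f(\tilde Y_1')$ given $X_1=x'$ is a fixed linear combination of marginal and joint exceedance probabilities. Each of these is $O(\alpha)$. By (16), **H.3** and the Lipschitz property of copulas, each is also within $O(n^{-\varepsilon}\alpha')$ of its counterpart under $\mu$, which is itself $O(\alpha)$.

Since $\min(\alpha,n^{-\varepsilon}\alpha')\le n^{-\varepsilon/2}\sqrt{\alpha\alpha'}$, this expectation equals $\sqrt{\alpha\alpha'}\{R_2(\log(\alpha'/\alpha))+O(n^{-\varepsilon/2})\}$. Centering contributes $O(\alpha\alpha')$. Integrating over $x'$ gives
$$\operatorname{Cov}(\xi_n(h,\alpha),\xi_n(h',\alpha'))=R\big(\log(h'/h),\log(\alpha'/\alpha)\big)+O(n^{-\varepsilon}).$$

We now use Yurinskii's coupling [16, Chapter 10, Theorem 10]. Consider a sum of independent centered vectors in $\mathbb R^J$ whose third absolute moments add up to $b$, and let $\eta>0$. The sum can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability at most $Cb'(1+|\log b'|/J)$, where $b'=bJ\eta^{-3}$.

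Here $J=\#\mathcal G_n=n^{o(1)}$ and $b\le CJ^{3/2}\max k^{-1/2}$, so $\eta$ may be taken to be a small negative power of $n$. The inequality $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ for covariance matrices then lets us replace the covariance by that of $\xi$, at a cost $O(n^{-\varepsilon})$ with probability tending to one. Extending this Gaussian vector to a copy of the whole field proves (10). ■
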